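\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\error}{\operatorname{error}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Search}{\mathcal{A}_{\rm Search}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
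\newtheorem{remark}[theorem]{Remark}

\title{Private Learning of Neural Networks and Other Parametric Classes\\ from Log-Star Many Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cH$ be a class of boolean functions on a finite domain $X$ that is described by real parameters (for example, $\cH$ may consist of all neural networks of a given architecture). We show that for the standard classes of this kind, $\cH$ can be learned with approximate differential privacy, properly and agnostically, from a number of examples that is polynomial in the size of the description and nearly linear in $\log^*|X|$. For ReLU networks with $W$ parameters and $L$ layers the bound is $\tO(W^3L^{3/2}\log^*|X|)$. Earlier methods give bounds that are either at least linear in $\log|X|$ or exponential in the size of the network. The result extends to all programs that use arithmetic, comparisons and exponentials. Thus the log-star conjecture, which was recently refuted for general classes, holds for these classes when the VC dimension is replaced by its standard upper bound.

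With the same method we construct private synthetic data for halfspace queries, and for every semi-algebraic family of queries, from databases whose size is polynomial in the dimension and nearly linear in $\log^*|X|$. Both results follow from a private optimization procedure that requires no convexity and tolerates exponentially many local optima.
\end{abstract}

\section{Introduction}

How many examples are needed to learn, with differential privacy, a hypothesis that is assembled from many simple parts? We address this question and its analogue for releasing synthetic data.

\paragraph{Closure Beyond Boolean Aggregation.}
Alon, Beimel, Moran and Stemmer~\cite{ABMS20} proved that private learnability is closed under aggregation. If $\cH_1,\ldots,\cH_k$ are privately learnable and $G$ is a boolean function, then the class $G(\cH_1,\ldots,\cH_k)$ of all functions $G(h_1,\ldots,h_k)$ is privately learnable, with an overhead polynomial in $k$. Every part in this theorem reads the raw input and passes on one bit.

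Most models in use are assembled differently: their parts pass real numbers to each other. Suppose that a hospital wishes to fit a neural network to records from a finite domain $X\subseteq\R^r$, such as the vectors with entries of a given bit length. Without privacy, the number of records it needs is polynomial in the size of the network and independent of $X$. The generic private learner of~\cite{KLNRS11} multiplies this number by $\log|X|$, and so pays for every bit of precision. For a single neuron, that is, for halfspaces, the factor $\log|X|$ can be replaced by $\log^*|X|$ at a polynomial cost in the dimension~\cite{BMNS19,KMST20,NTY25,KT26}, and a dependence on $\log^*|X|$ is unavoidable~\cite{BNSV15,ALMM19}. A ReLU network with $U$ units is an aggregation of $2^{O(U)}$ halfspaces, so the closure theorem applies to it with an exponential overhead. For sigmoid networks even this route is not available.

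\begin{question}\label{q:learn}
Can neural networks be learned privately from a number of examples that is polynomial in their size and in $\log^*|X|$?
\end{question}

\paragraph{Private Synthetic Data.}
The hospital may instead wish to publish an artificial database in which every halfspace contains about the same fraction of the records as in the real one. For thresholds on a line this is possible with a database whose size depends on $X$ only through $\log^*|X|$~\cite{BNS13,BNSV15,CLNSS23}. The general mechanisms of~\cite{BLR13,HR10} handle halfspaces in any dimension, and pay a power of $\log|X|$.

\begin{question}\label{q:release}
Is there a private synthetic data generator for halfspaces in $\R^r$ whose sample complexity is polynomial in $r$ and $\log^*|X|$?
\end{question}

\paragraph{Differential Privacy, the VC Dimension, and the Log-Star Conjecture.}
A class is privately learnable if and only if its Littlestone dimension is finite~\cite{ALMM19,BLM20}. The sample complexity is at least of order $\VC(\cH)+\log^*\Ldim(\cH)$, and Moran and Yan~\cite{MY26} proved that it is at most $\tO(\Ldim(\cH))$. The authors of~\cite{ABMS20} noted that the lower bound might be the truth. The weaker statement that $\poly(\VC(\cH),\log^*\Ldim(\cH))$ examples always suffice became known as the \emph{log-star conjecture}; see the open problem of Nissim, Stemmer and Tsfadia~\cite{NST26}.

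Yan~\cite{Yan25} proved the conjecture for VC dimension one. Dharangutte and Sanyal~\cite{DS26} showed that the sum of the two terms must in general be replaced by roughly their product. Stemmer and Tsfadia~\cite{ST26} then refuted the conjecture: some classes of VC dimension at most two require $\Omega(\log\log\log|\cH|)$ examples. This leaves open whether the conjecture holds for the classes that are used in learning. We show that it holds throughout the range of the standard method for bounding their VC dimension.

\paragraph{Tame Classes.}
That method fixes a sample and counts the connected regions into which the sample divides the parameter space. It gives the known VC bounds for polynomial threshold functions and arithmetic programs~\cite{GJ95}, for ReLU networks~\cite{BMM98,BHLM19}, and for sigmoid networks~\cite{KM97}; see the book~\cite{AB99}. We call a class \emph{tame} if this count is small, also after some initial parameters have been fixed. Our main theorem says that the same count bounds the sample complexity of private learning.

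\paragraph{Organization.}
Section~\ref{sec:main} states the results and outlines the proofs. Section~\ref{sec:prelim} lists the tools that we use. The private optimization procedures are in Section~\ref{sec:search}. They are applied to learning in Section~\ref{sec:learning} and to synthetic data in Section~\ref{sec:release}; these two sections do not depend on each other's main proofs.

\section{Main Results and Techniques}\label{sec:main}

A \emph{prefix} is a vector $p\in\R^i$ with $0\le i\le d$, and $\Theta_p$ denotes the set of all $\theta\in\R^d$ that begin with $p$. Throughout, $\eps\in(0,1]$ and $\alpha,\beta,\delta\in(0,1/2)$. The notation $\tO(\cdot)$ hides factors that are polynomial in $\log(1/\beta)$, in $\log(1/\delta)$, and in the logarithm of its argument.

\begin{definition}[Tame class]\label{def:tame}
Let $V\ge1$. A class $\cH=\{h_\theta:\theta\in\R^d\}\subseteq\{0,1\}^X$ is \emph{$(d,V)$-tame} if for every $b\ge1$, all $x_1,\ldots,x_b\in X$ and every prefix $p$, the set $\Theta_p$ is a union of at most $(2b)^V$ connected sets, on each of which $(h_\theta(x_1),\ldots,h_\theta(x_b))$ is constant.
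\end{definition}

A shattered set of size $b$ satisfies $2^b\le(2b)^V$, so a tame class has VC dimension $\tO(V)$.

\begin{theorem}[Private Learning of Tame Classes]\label{thm:main}
Every $(d,V)$-tame class over a finite domain $X$ has an $(\eps,\delta)$-differentially private, $(\alpha,\beta)$-accurate proper agnostic learner with sample complexity
\[
\tO\left(\frac{(dV)^{3/2}\,\log^*|X|}{\alpha\eps}+\frac{V}{\alpha^2}\right).
\]
In the realizable case the second term can be omitted.
\end{theorem}

Tameness is preserved by the aggregations of~\cite{ABMS20}, with $d$ and $V$ adding up (Observation~\ref{obs:closure}). It also survives the composition of real-valued parts, which answers Question~\ref{q:learn}. A \emph{program} below computes $h_\theta(x)$ from $\theta$, $x$ and real constants. Each step is one of the operations $+,-,\times,/$ or a branch on the sign of a value, and the program never divides by zero.

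\begin{corollary}[Networks and Programs]\label{cor:examples}
Let $X\subseteq\R^r$ be finite.
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item ReLU networks of a fixed architecture, with $W$ weights and biases and $L$ layers, can be learned privately, properly and agnostically, with sample complexity
\[
\tO\left(\frac{W^3L^{3/2}\,\log^*|X|}{\alpha\eps}+\frac{WL}{\alpha^2}\right).
\]
\item For a class computed by a program with $d$ real parameters that halts within $t$ steps, Theorem~\ref{thm:main} holds with $V=O(dt)$.
\item If the program may also evaluate $z\mapsto e^z$, the class can be learned in the same sense with sample complexity $\poly(d,t,1/\alpha)\cdot\tO(\log^*|X|/\eps)$. This includes networks with sigmoid, $\tanh$ and softmax units.
\end{enumerate}
\end{corollary}

A class that contains all halfspaces, as a fully connected ReLU architecture does, contains the thresholds of a linear order on $X$, and hence has Littlestone dimension at least $\lfloor\log|X|\rfloor$. For such a class, $\log^*|X|$ can be replaced by $\log^*\Ldim(\cH)$ in our bounds, while the bound of~\cite{MY26} is at least $\log|X|$. Moreover, the VC bound $\tO(WL)$ is nearly attained by suitable architectures and domains~\cite{BHLM19}. In these cases Corollary~\ref{cor:examples} is the log-star conjecture as originally stated.

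For a fixed class, the dependence on the domain can be determined almost exactly. The next statement covers every class that is defined by a first-order formula over the reals with $+,\times,<$ and $\exp$.

\begin{corollary}[A Dichotomy]\label{cor:dichotomy}
Let $(\theta,x)\mapsto h_\theta(x)$ be a function on $\R^d\times\R^r$ that is definable in an o-minimal expansion of the real field. Fix sufficiently small constants $\alpha,\beta,\eps,c$. Let $n(N)$ be the least $n$ such that, for every $X\subseteq\R^r$ with $|X|\le N$, the restriction of the class to $X$ has an $(\eps,c/n^3)$-private $(\alpha,\beta)$-accurate PAC learner that uses $n$ examples. Then either $n(N)=O(1)$ or $n(N)=(\log^*N)^{1+o(1)}$.
\end{corollary}

A second algorithm has a better polynomial, and only an additive dependence on the domain, at the price of $\log\log|X|$ in place of $\log^*|X|$.

\begin{theorem}[An Additive Bound]\label{thm:loglog}
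Theorem~\ref{thm:main} also holds with sample complexity
\[
\tO\left(\frac{d^{3/2}\,(V+\log\log|X|)}{\alpha\eps}+\frac{V}{\alpha^2}\right).
\]
\end{theorem}

In particular, the domain costs nothing in this bound as long as its points can be written with $2^V$ bits. Finally, we answer Question~\ref{q:release}. For a sequence $S$ of points, let $S(h)$ be the fraction of its entries on which $h$ equals $1$.

\begin{theorem}[Private Synthetic Data]\label{thm:release}
Let $h_\theta(x)$ be a fixed boolean function of the signs of $s$ polynomials of degree at most $\Delta$ in $(\theta,x)\in\R^d\times\R^r$. Let $V=d\log(10s\Delta)$ and let $X\subseteq\R^r$ be finite. There is
\[
n_0=\tO\left(\frac{r^3\,V^{9/2}\,\log^*|X|}{\alpha^8\eps}\right)
\]
such that for every $n\ge n_0$ the following holds. Some $(\eps,\delta)$-differentially private algorithm, given any $S\in X^n$, outputs a sequence $Y$ of points of $\R^r$ such that, with probability at least $1-\beta$, we have $|Y(h_\theta)-S(h_\theta)|\le\alpha$ for all $\theta\in\R^d$.
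\end{theorem}

For halfspaces $V=O(r)$. We know of no earlier bound for this problem that is polynomial in $r$ and $\log^*|X|$.

\medskip
These results have limits. They do not determine how the private sample complexity of an arbitrary class of small VC dimension can grow with its size, and by~\cite{ST26} the parameters $d,V$ cannot be replaced by the VC dimension. We do not know the best exponents, and we do not claim a better polynomial than the specialized learners for halfspaces. The algorithms are not computationally efficient.

\subsection{Technical Overview}

\subsubsection{The Obstacle: Many Local Optima}
We fix the parameters one at a time, as in the halfspace learners of~\cite{BMNS19,KMST20}. Given the prefix $p$ chosen so far, let $f(a)$ be the smallest empirical loss in $\Theta_{(p,a)}$. The task is to find privately a value $a$ for which $f(a)$ is nearly minimal.

The earlier works arrange for the objective to be unimodal, and use the quasi-concave optimizer of Beimel, Nissim and Stemmer~\cite{BNS13}. Its error is exponential in $\log^*|X|$, and this is necessary for general unimodal objectives~\cite{CLNSS23}. Nissim, Tsfadia and Yan~\cite{NTY25} avoid the exponential by splitting the sample into blocks, optimizing each block separately, and choosing a private interior point of the results. This again relies on unimodality: a value between two good values must be good.

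For a network, $f$ can have exponentially many local minima. Each block may find a different one, and the values between them may be useless.

\subsubsection{A Binary Search with Private Pivots}
Binary search does not need unimodality. One splits the current interval at a pivot, and privately keeps the side on which the minimum of $f$ is smaller. With pivots that ignore the data, however, the search takes at least $\log|X|$ rounds.

We use interior points as \emph{pivots} rather than as answers. For a block $B$, consider the set of labelings of $B$ that are realized in $\Theta_{(p,a)}$. By tameness, this set changes only $2^{\tO(V)}$ times as $a$ moves along the line. In each round, every block proposes the median of its change points in the current interval, and the pivot is a private approximate median of the proposals. Whichever side is kept, a constant fraction of the blocks lose half of their change points. Each block makes one proposal per round, however many change points it has, so the sensitivity is one. Pruning by a median of medians is a classical device, used in selection and in parametric search~\cite{FJ82,Meg83}.

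After $\tO(V)$ rounds, many blocks have no change point left. The interval may still be long, and it may still contain many change points of the full sample. Nevertheless every value in it is good. Indeed, for such a block, the labeling given by the best hypothesis in the interval can be reproduced from any value in the interval, and two hypotheses that agree on a random block agree almost everywhere.

\subsubsection{Synthetic Data}
The search never uses that the loss is a sum over examples. We can therefore take the coordinates of the synthetic points as the parameters, and the largest error of a query as the loss. Quantifier elimination bounds the number of change points. This replaces the usual iterative constructions, whose number of rounds grows with $\log|X|$.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$, and $\log^*N$ is taken to be at least $1$. An \emph{interval} is a nonempty convex subset of $\R$, possibly a single point. The \emph{sign} of a real number is $-1$, $0$ or $1$.

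\subsection{Preliminaries on Private Learning}

\begin{definition}[Differential privacy~\cite{DMNS06}]
Two databases in $Z^n$ are \emph{neighbors} if they differ in at most one entry. An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal A(S)\in E]\le e^\eps\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.
\end{definition}

For a distribution $\cD$ on $X\times\{0,1\}$, let $\error_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. An \emph{$(\alpha,\beta)$-accurate proper agnostic learner} for $\cH$ receives i.i.d.\ examples from an arbitrary $\cD$ and outputs $h\in\cH$ that, with probability at least $1-\beta$, satisfies $\error_\cD(h)\le\min_{h'\in\cH}\error_\cD(h')+\alpha$. In the \emph{realizable} (PAC) case this is required only when the minimum is zero.

\begin{theorem}[Uniform convergence; see~\cite{LLS01}]\label{thm:vc}
There is a constant $c$ with the following property. Let $\mathcal F$ be a family of subsets of a finite set, of VC dimension at most $v$, where $v\ge1$. Let $\gamma,\beta\in(0,1/2)$, and let $S$ consist of $n$ i.i.d.\ samples from a distribution $\cD$.
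\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=3pt]
\item If $n\ge c(v\log(1/\gamma)+\log(1/\beta))/\gamma$, then with probability at least $1-\beta$, every $A\in\mathcal F$ with $\cD(A)>\gamma$ has $S(A)>\gamma/2$, and every $A\in\mathcal F$ with $\cD(A)\le\gamma$ has $S(A)\le2\gamma$.
\item If $n\ge c(v+\log(1/\beta))/\gamma^2$, then with probability at least $1-\beta$, every $A\in\mathcal F$ has $|S(A)-\cD(A)|\le\gamma$.
\end{enumerate}
\end{theorem}

By the Sauer--Shelah--Perles Lemma, the \emph{disagreement sets} $\{x:h(x)\ne h'(x)\}$, for $h,h'\in\cH$, form a family of VC dimension $O(\VC(\cH))$.

\begin{theorem}[Composition~\cite{DRV10}]\label{thm:comp}
An adaptive composition of at most $k$ algorithms, each $(\eps_0,\delta_0)$-differentially private with $\eps_0=\eps/\sqrt{8k\ln(2/\delta)}$ and $\delta_0=\delta/(2k)$, is $(\eps,\delta)$-differentially private.
\end{theorem}

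\paragraph{Choosing Between Two Options.}
Suppose that two options have costs that change by at most $1$ between neighbors. The exponential mechanism~\cite{MT07} picks an option with probability proportional to $\exp(-\eps\cdot\mathrm{cost}/2)$. It is $(\eps,0)$-differentially private, and with probability at least $1-\beta$ the cost of its choice exceeds the smaller cost by at most $(2/\eps)\ln(1/\beta)$.

\begin{theorem}[Interior point~\cite{CLNSS23}]\label{thm:ip}
There is a number
\[
\mathrm{IP}(N,\eps,\delta,\beta)=O\left(\frac{\log^*N}{\eps}\log^2\frac{\log^*N}{\beta\delta}\right)
\]
such that for every linearly ordered set $\Gamma$ with at most $N$ elements there is an $(\eps,\delta)$-differentially private algorithm with the following guarantee. Given at least $\mathrm{IP}(N,\eps,\delta,\beta)$ elements of $\Gamma$, it outputs an element of $\Gamma$ that, with probability at least $1-\beta$, lies weakly between the smallest and the largest input.
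\end{theorem}

By permuting the input at random, we may assume that this algorithm depends only on the multiset of its inputs.

\begin{lemma}[Subsampling~\cite{BNSV15}]\label{lem:sub}
Let $\mathcal A$ be $(\eps,\delta)$-differentially private on databases of size $n$, with $\eps\le1$. The algorithm that draws $n$ entries with replacement from a database of size at least $9n$, and runs $\mathcal A$ on them, is $(\eps,\delta)$-differentially private.
\end{lemma}

\subsection{Preliminaries on Real Geometry}

In this subsection $s,\Delta\ge1$, and all polynomials have arbitrary real coefficients.

\begin{theorem}[Sign conditions~\cite{BPR05}]\label{thm:signs}
Partition $\R^d$ according to the signs of $s$ polynomials of degree at most $\Delta$. The parts have at most $(10s\Delta)^d$ connected components in total.
\end{theorem}

\begin{theorem}[Khovanskii~\cite{Kho91}; see also~\cite{GV04}]\label{thm:kho}
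The set of common zeros in $\R^D$ of finitely many polynomials of degree at most $3$ in $z_1,\ldots,z_D,e^{z_1},\ldots,e^{z_D}$ has at most $2^{O(D^2)}$ connected components.
\end{theorem}

\begin{theorem}[Quantifier elimination~\cite{Ren92}]\label{thm:qe}
Let $\Phi(a,y,z)$ be a boolean function of the signs of $s$ polynomials of degree at most $\Delta$, and let $k_1,k_2\ge1$. Then $\{a\in\R:\exists y\in\R^{k_1}\ \forall z\in\R^{k_2}\ \Phi(a,y,z)\}$ is a union of at most $(2s\Delta)^{O(k_1k_2)}$ intervals.
\end{theorem}

\section{Private Optimization Without Convexity}\label{sec:search}

In this section $Z$ is a finite set. A \emph{loss} is a function $\mathcal L:Z^n\times\R^d\to\R$ that takes finitely many values and satisfies $|\mathcal L(S,\theta)-\mathcal L(S',\theta)|\le1$ for all neighbors $S,S'$ and all $\theta$. Our goal is to minimize $\mathcal L(S,\cdot)$ privately. We first define the quantity that replaces convexity, and then give two algorithms.

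\subsection{The Cut Number}

A \emph{cut} is a partition of $\R$ into two intervals, a lower and an upper one. Cuts are linearly ordered by inclusion of their lower intervals. A cut \emph{splits} an interval $I$ if both of its parts meet $I$.

\begin{definition}[Cut number]
Let $\sigma$ be a function on $\R^d$, with any range. For a prefix $p$ of length less than $d$ and $a\in\R$, let
\[
\sigma[p,a]=\{\sigma(\theta):\theta\in\Theta_{(p,a)}\}.
\]
We say that $\sigma$ has \emph{cut number} at most $K$ if for every such $p$ there is a set of at most $K$ cuts such that $a\mapsto\sigma[p,a]$ is constant on every interval that none of them splits.
\end{definition}

Applying a function to the values of $\sigma$ does not increase the cut number.

\begin{obs}\label{obs:cuts}
Suppose that for every $p$ the sets $\{a:\tau\in\sigma[p,a]\}$, where $\tau$ ranges over the values of $\sigma$, can be written as unions of at most $C$ intervals in total. Then $\sigma$ has cut number at most $2C$. In particular this holds if every $\Theta_p$ is a union of at most $C$ connected sets on each of which $\sigma$ is constant.
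\end{obs}

\begin{proof}
For each of the intervals $J$, take the cuts at its two ends (an unbounded end needs none). An interval that is not split by these cuts is contained in $J$ or disjoint from it. For the second statement, note that the projection of a connected set on a coordinate is an interval.
\end{proof}

\subsection{Searching with Private Pivots}

Fix a block size $b$. Suppose that every block $B\in Z^b$ is given a \emph{signature} $\sigma_B$, which is a function on $\R^d$ with cut number at most $K$, where $K\ge1$. In the application to learning, $\sigma_B(\theta)$ is the labeling of $B$ by $h_\theta$.

\begin{definition}[Faithful block]
A block $B$ is \emph{$\Lambda$-faithful} for a database $S$ if $\sigma_B(\theta)=\sigma_B(\theta')$ implies $|\mathcal L(S,\theta)-\mathcal L(S,\theta')|\le\Lambda$.
\end{definition}

The following objects are fixed in advance and do not depend on the data. For every $B$ and $p$, let $\Gamma_{B,p}$ be a set of at most $K$ cuts that witnesses the cut number of $\sigma_B$, and let $\Gamma_p=\bigcup_{B\in Z^b}\Gamma_{B,p}$. Thus $|\Gamma_p|\le N:=K|Z|^b$. For every interval $I$, fix a point $a(I)\in I$. Let
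\[
T=6d\lceil\log(K+1)\rceil,\qquad
\eps_0=\frac{\eps}{4\sqrt{T\ln(2/\delta)}},\qquad
\delta_0=\frac{\delta}{4T},\qquad
\beta_0=\frac{\beta}{2T}.
\]
Let $m$ be a multiple of $3$ with $m\ge3\,\mathrm{IP}(N,\eps_0,\delta_0,\beta_0)$, and assume that $n\ge mb$. For a database $S$, a prefix $p$ and an interval $I$, write
\[
\lambda_S(p,I)=\min\{\mathcal L(S,\theta):a\in I,\ \theta\in\Theta_{(p,a)}\}.
\]

\begin{algorithm}
\caption{$\Search$}\label{alg:search}
\vspace{2pt}
{\bf Input:} A database $S\in Z^n$. Let $B_1,\ldots,B_m$ be its first $m$ disjoint blocks of $b$ entries.
\begin{enumerate}[rightmargin=10pt,itemsep=1pt,topsep=3pt]
\item Let $p$ be the empty prefix.
\item For $i=1,\ldots,d$:
\begin{enumerate}[itemsep=1pt]
\item Set $I=\R$.
\item Perform $T/d$ rounds, each as follows.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Let $\Gamma$ be the set of cuts in $\Gamma_p$ that split $I$. If $\Gamma$ is empty, skip the round.
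\item For each $j\le m$, let $k_j$ be the number of cuts in $\Gamma_{B_j,p}$ that split $I$. Let $c_j$ be the $\lceil k_j/2\rceil$-th smallest of them if $k_j>0$, and let $c_j=\min\Gamma$ otherwise.
\item Discard the $m/3$ smallest and the $m/3$ largest of $c_1,\ldots,c_m$. Run the algorithm of Theorem~\ref{thm:ip} on the rest, with domain $\Gamma$ and parameters $\eps_0,\delta_0,\beta_0$. Let $c$ be its output.
\item The cut $c$ divides $I$ into a lower interval $I^-$ and an upper interval $I^+$. Replace $I$ by one of them, chosen by the exponential mechanism with parameter $\eps_0$ and costs $\lambda_S(p,I^-)$ and $\lambda_S(p,I^+)$.
\end{enumerate}
\item Append $a(I)$ to $p$.
\end{enumerate}
\item Output $p$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Privacy]\label{lem:privacy}
$\Search$ is $(\eps,\delta)$-differentially private.
\end{lemma}

\begin{proof}
At any time, $p$, $I$ and $\Gamma$ are determined by the earlier outputs of Steps (iii) and (iv). Fix these outputs and change one entry of $S$. This changes at most one block, and hence at most one of the cuts $c_j$. In the sorted list, one element is removed, one is inserted, and the elements between them move by one position. So the multiset formed by the middle third changes in at most one element, and Step (iii) is $(\eps_0,\delta_0)$-differentially private. The costs in Step (iv) are minima of $\mathcal L(S,\cdot)$ over fixed nonempty sets, so they change by at most $1$, and Step (iv) is $(\eps_0,0)$-differentially private. There are at most $2T$ such steps, and Theorem~\ref{thm:comp} applies.
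\end{proof}

\begin{lemma}[Utility]\label{lem:utility}
Suppose that at least $5m/6$ of the blocks $B_1,\ldots,B_m$ are $\Lambda$-faithful for $S$. Then with probability at least $1-\beta$ the output $\hat\theta$ of $\Search$ satisfies
\[
\mathcal L(S,\hat\theta)\le\min_\theta\mathcal L(S,\theta)+d\Lambda+\frac{8\,T^{3/2}\sqrt{\ln(2/\delta)}\,\ln(2T/\beta)}{\eps}.
\]
\end{lemma}

\begin{proof}
Let $\eta=(2/\eps_0)\ln(1/\beta_0)$. With probability at least $1-2T\beta_0=1-\beta$, every execution of Step (iii) returns an interior point, and every execution of Step (iv) chooses a side whose cost is within $\eta$ of the smaller one. Assume that this happens. Fix an iteration $i$, and let $p$ be the prefix at its start.

Call block $j$ \emph{finished} if no cut of $\Gamma_{B_j,p}$ splits the current interval, that is, if $k_j=0$. Since $I$ only shrinks, no $k_j$ increases, and a finished block stays finished. We claim that more than $m/6$ blocks are finished at the end of the iteration.

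Suppose not. Then at most $m/6$ blocks are finished in each round, and no round is skipped. Consider the potential
\[
\Psi=\sum_{j=1}^m\lceil\log(k_j+1)\rceil,
\]
which is the total number of binary digits of the $k_j$. Initially $\Psi\le m\lceil\log(K+1)\rceil=mT/(6d)$. In each round $c$ is an interior point of the middle third, so at least $m/3$ blocks have $c_j\ge c$ and at least $m/3$ blocks have $c_j\le c$.
\begin{itemize}[itemsep=1pt,topsep=3pt]
\item If $I^-$ is kept, only cuts smaller than $c$ can split the new interval. An unfinished block with $c_j\ge c$ is left with at most $\lceil k_j/2\rceil-1\le\lfloor k_j/2\rfloor$ cuts.
\item If $I^+$ is kept, only cuts larger than $c$ can split it. An unfinished block with $c_j\le c$ is left with at most $k_j-\lceil k_j/2\rceil=\lfloor k_j/2\rfloor$ cuts.
\end{itemize}
In both cases at least $m/3-m/6=m/6$ terms of $\Psi$ drop by at least $1$. After $T/d$ rounds we get $\Psi\le0$, so all blocks are finished. This contradiction proves the claim.

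Hence some block $B$ is both finished and $\Lambda$-faithful. Let $I$ be the final interval of the iteration, and let $\theta^*\in\Theta_{(p,a^*)}$, with $a^*\in I$, attain $\lambda_S(p,I)$. Each round increases $\lambda_S(p,I)$ by at most $\eta$, so
\[
\mathcal L(S,\theta^*)\le\min_{\theta\in\Theta_p}\mathcal L(S,\theta)+\eta T/d.
\]
Since $B$ is finished, $\sigma_B[p,a(I)]=\sigma_B[p,a^*]$. So some $\theta'\in\Theta_{(p,a(I))}$ has $\sigma_B(\theta')=\sigma_B(\theta^*)$, and faithfulness gives $\mathcal L(S,\theta')\le\mathcal L(S,\theta^*)+\Lambda$. Therefore
\[
\min_{\theta\in\Theta_{(p,a(I))}}\mathcal L(S,\theta)\le\min_{\theta\in\Theta_p}\mathcal L(S,\theta)+\Lambda+\eta T/d.
\]
Summing over the $d$ iterations bounds the excess loss by $d\Lambda+\eta T$, as stated.
\end{proof}

For later use, note that $K\le2^T$, so $\log^*N\le\log^*|Z|+O(\log^*(bT))$. Thus the number of blocks can be taken to be
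\begin{equation}\label{eq:m}
m=\frac{\sqrt T\,\log^*|Z|}{\eps}\cdot\polylog\bigl(b,T,\log^*|Z|,1/\beta,1/\delta\bigr).
\end{equation}

\subsection{Optimizing Without Blocks}

The second algorithm assumes only that the loss itself has a small cut number. It uses the following variant of the choosing mechanism of~\cite{BNS13}, for which we include a proof.

\begin{lemma}[Selection]\label{lem:select}
Let $U$ be a finite set, and let $q:Z^n\times U\to[0,\infty)$ change by at most $2$ between neighbors. Let $w=(4/\eps)\ln(1+3M/\delta)$. Suppose that for every $S$, at most $M$ elements $u$ have $q(S,u)>0$, and some $u$ has $q(S,u)\ge w$. Then there is an $(\eps,\delta)$-differentially private algorithm that always outputs an element $u$ with $q(S,u)>0$.
\end{lemma}

\begin{proof}
Output $u$ with probability proportional to $\mu_S(u)=e^{\eps q(S,u)/4}-1$. For neighbors $S,S'$ we have $\mu_S(u)\le e^{\eps/2}\mu_{S'}(u)+1$. Summing over the elements of positive weight gives $\mu_S(E)\le e^{\eps/2}\mu_{S'}(E)+M$ for every $E\subseteq U$, and likewise $\mu_{S'}(U)\le e^{\eps/2}\mu_S(U)+M$. With $\pi'=\mu_{S'}(E)/\mu_{S'}(U)$, we get
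\[
\frac{\mu_S(E)}{\mu_S(U)}\le\frac{e^{\eps/2}\pi'\bigl(e^{\eps/2}\mu_S(U)+M\bigr)+M}{\mu_S(U)}\le e^\eps\pi'+\frac{3M}{\mu_S(U)}.
\]
Finally, $\mu_S(U)\ge e^{\eps w/4}-1=3M/\delta$.
\end{proof}

\begin{prop}\label{prop:loglog}
Let $\mathcal L$ be a loss such that $\mathcal L(S,\cdot)$ has cut number at most $K$ for every $S\in Z^n$, where $K\ge1$. There is an $(\eps,\delta)$-differentially private algorithm whose output always has excess loss
\[
O\left(\frac{d^{3/2}\sqrt{\log(1/\delta)}}{\eps}\,\log\frac{Kdn\log(2|Z|)}{\delta}\right).
\]
\end{prop}

\begin{proof}
We choose the coordinates in turn, each with the privacy parameters $(\eps_0,\delta_0)$ of Theorem~\ref{thm:comp} for $k=d$. Let $p$ be the current prefix and let $f_S(a)=\min\{\mathcal L(S,\theta):\theta\in\Theta_{(p,a)}\}$. For every $S\in Z^n$ fix at most $K$ cuts such that $f_S$ is constant on the intervals that they do not split. All these cuts together divide $\R$ into at most $K|Z|^n+1$ intervals. Build a balanced binary tree whose leaves are these intervals, in order, and identify each node with the union of its leaves. The tree does not depend on the data, and its height is at most $H=\lceil\log(K|Z|^n+1)\rceil$.

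Let $M=2KH+1$ and $w=(4/\eps_0)\ln(1+3M/\delta_0)$. For a node $u$, let $\osc_S(u)$ be the difference between the maximum and the minimum of $f_S$ on the \emph{parent} of $u$, and let $\osc_S(u)=\infty$ for the root. Define
\[
q(S,u)=\max\Bigl\{0,\ \min\bigl\{\osc_S(u),\ \ 2w+\min_{\R}f_S-\max_uf_S\bigr\}\Bigr\}.
\]
We check the hypotheses of Lemma~\ref{lem:select}. The score changes by at most $2$ between neighbors. If $u$ is not the root and $q(S,u)>0$, then the parent of $u$ is split by one of the $K$ cuts of $S$. A cut splits at most $H$ nodes, so at most $M$ nodes have a positive score. Next, take a leaf on which $f_S$ is minimal, and let $u$ be its highest ancestor (possibly itself) with $\max_uf_S\le\min_\R f_S+w$. Then $\osc_S(u)>w$, so $q(S,u)\ge w$.

The lemma privately returns a node $u$ with a positive score, and so $\max_uf_S<\min_\R f_S+2w$. We append $a(u)$ to $p$. The total excess loss is at most $2wd$.
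\end{proof}

\section{Private Learning of Parametric Classes}\label{sec:learning}

\subsection{The Learner}

We prove a statement that is slightly more general than Theorem~\ref{thm:main}. It needs a bound on the cut number for one block size only.

\begin{theorem}\label{thm:general}
Let $\cH=\{h_\theta:\theta\in\R^d\}$ be a class over a finite domain $X$, with VC dimension at most $v$, where $v\ge1$. There is $b=O\bigl(\frac{vd}{\alpha}\log\frac d\alpha\bigr)$, depending only on $v,d,\alpha$, for which the following holds. Suppose that $\theta\mapsto(h_\theta(x_1),\ldots,h_\theta(x_b))$ has cut number at most $K\ (\ge1)$ for all $x_1,\ldots,x_b\in X$, and let $T=6d\lceil\log(K+1)\rceil$. Then $\cH$ has an $(\eps,\delta)$-differentially private, $(\alpha,\beta)$-accurate proper agnostic learner with sample complexity
\[
\tO\left(\frac{vd\sqrt T\,\log^*|X|+T^{3/2}}{\alpha\eps}+\frac v{\alpha^2}\right).
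\]
In the realizable case the last term can be omitted.
\end{theorem}

\begin{proof}
Let $Z=X\times\{0,1\}$. Let $\mathcal L(S,\theta)$ be the number of errors of $h_\theta$ on $S$, and let $\sigma_B(\theta)$ be the labeling that $h_\theta$ gives to the points of $B$. Put $\gamma=\alpha/(8d)$. Let $b$ be the sample size in Theorem~\ref{thm:vc}(a) for the disagreement sets, with this $\gamma$ and failure probability $1/12$. The learner runs $\Search$ with confidence parameter $\beta/4$ and with $m\ge72\ln(4/\beta)$ blocks, where $m$ is as in~\eqref{eq:m}, and outputs $h_{\hat\theta}$. It is private by Lemma~\ref{lem:privacy}.

Let $S\sim\cD^n$, where $n\ge mb$. Call a block \emph{good} if it meets every disagreement set of probability greater than $\gamma$. The blocks are independent, and each is good with probability at least $11/12$. For $n$ as in the statement, each of the following events fails with probability at most $\beta/4$.
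\begin{enumerate}[label=$E_{\arabic*}$:,itemsep=1pt,topsep=3pt]
\item At least $5m/6$ blocks are good. (By Hoeffding's inequality this fails with probability at most $e^{-m/72}$.)
\item Every disagreement set of probability at most $\gamma$ contains at most $2\gamma n$ entries of $S$. (Theorem~\ref{thm:vc}(a).)
\item Every $\theta$ satisfies $|\mathcal L(S,\theta)/n-\error_\cD(h_\theta)|\le\alpha/4$. (Theorem~\ref{thm:vc}(b).)
\end{enumerate}
Assume that they all occur. If $h_\theta$ and $h_{\theta'}$ agree on a good block, their disagreement set has probability at most $\gamma$, so by $E_2$ their losses differ by at most $2\gamma n$. Thus good blocks are $\Lambda$-faithful with $\Lambda=2\gamma n$, and $d\Lambda=\alpha n/4$. The last term in Lemma~\ref{lem:utility} is $\tO(T^{3/2}/\eps)$, which is at most $\alpha n/4$ by the choice of $n$. So, except with probability $\beta/4$,
\[
\mathcal L(S,\hat\theta)\le\min_\theta\mathcal L(S,\theta)+\alpha n/2.
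\]
By $E_3$, the excess error of $h_{\hat\theta}$ is at most $\alpha$. The requirement $n\ge mb$ contributes the term $vd\sqrt T\log^*|X|/(\alpha\eps)$.

In the realizable case the minimum loss is zero. In place of $E_3$ we apply Theorem~\ref{thm:vc}(a), with $\alpha$ as its parameter $\gamma$, to the error sets of the hypotheses. With $\tO(v/\alpha)$ examples, it shows that an empirical error of at most $\alpha/2$ implies an error of at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A $(d,V)$-tame class has VC dimension at most $v=\tO(V)$. By Observation~\ref{obs:cuts} we may take $K=\lfloor2(2b)^V\rfloor$, so $T=O(dV\log(2b))$. Substitute in Theorem~\ref{thm:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
The number of errors of $h_\theta$ on $S$ is a function of the labeling of $S$, so it has cut number at most $2(2n)^V$. By Proposition~\ref{prop:loglog}, the excess loss is at most $\alpha n/2$ once $n$ is at least $\tO(d^{3/2}(V+\log\log|X|)/(\alpha\eps))$. Generalization follows as in the proof of Theorem~\ref{thm:general}.
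\end{proof}

\subsection{Closure Properties and Examples}

\begin{obs}[Tameness Under Aggregation]\label{obs:closure}
If $\cH_i$ is $(d_i,V_i)$-tame for $i\le k$, then $G(\cH_1,\ldots,\cH_k)$ is $(\sum_id_i,\sum_iV_i)$-tame for every $G:\{0,1\}^k\to\{0,1\}$.
\end{obs}

\begin{proof}
Concatenate the parameters. Each set $\Theta_p$ is then a product of sets of the same form, one for each class. Products of connected sets are connected.
\end{proof}

The counting arguments below are the ones used for the VC dimension in~\cite{GJ95,BMM98,KM97}. We only need to check that they bound the number of connected regions, also when a prefix is fixed.

\begin{prop}\label{prop:tame}
The following classes are tame.
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item Suppose that for every $x$, the value $h_\theta(x)$ is determined by the signs of $s$ polynomials in $\theta\in\R^d$ of degree at most $\Delta$. Then the class is $(d,d\log(10s\Delta))$-tame.
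\item A class computed by a program with $d$ parameters that halts within $t$ steps is $(d,O(dt))$-tame.
\item ReLU networks with $W$ parameters and $L$ layers are $(W,O(WL\log(2W)))$-tame.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $x_1,\ldots,x_b$ and a prefix. Substituting the prefix in a polynomial increases neither its degree nor its number of variables, so Theorem~\ref{thm:signs} applies within $\Theta_p$.

(1) The labeling is determined by the signs of $bs$ polynomials. This gives at most $(10bs\Delta)^d\le(2b)^{d\log(10s\Delta)}$ connected sets.

(2) For a fixed input, the computation tree has at most $3^t$ branching nodes. The value tested at such a node is a quotient of two polynomials in $\theta$ of degree at most $2^t$, whose denominator is nonzero whenever the node is reached. So (1) applies with $s=2\cdot3^t$ and $\Delta=2^t$.

(3) The network has at most $W$ units, $L\le W$, and the output is determined by the sign of the input to the last unit. We refine a partition of $\Theta_p$ layer by layer, according to the signs of the inputs to the units on $x_1,\ldots,x_b$. Once these signs are fixed in the layers below $\ell$, the inputs to the units of layer $\ell$ are polynomials in $\theta$ of degree at most $\ell$. Thus each layer divides every part into at most $(10bWL)^W$ parts. Each final part is defined by the signs of at most $bW$ polynomials of degree at most $L$, so it has at most $(10bWL)^W$ components. In total there are at most $(10bWL)^{W(L+1)}$ connected sets.
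\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Items 1 and 2 follow from Proposition~\ref{prop:tame} and Theorem~\ref{thm:main}.

For Item 3 we use Theorem~\ref{thm:general}. The VC dimension is $O(d^2t^2)$~\cite{KM97} (see~\cite[Theorem~8.14]{AB99}), so $b=\poly(d,t,1/\alpha)$. Fix $b$ inputs, a prefix $p$, and the outcomes of all branches on all these inputs. There are at most $3^{bt}$ choices of outcomes, and each determines the labeling.

Given such a choice, introduce a variable for every computed value and an equation for the step that computes it: $z=z'\pm z''$, $z=z'z''$, $zz''=z'$, or $z=e^{z'}$. For a branch on the sign of $z$, add the equation $z=0$ or $zu^2=\pm1$, where $u$ is a new variable. By induction along the computation, the solution set projects exactly onto the set of $\theta\in\Theta_p$ that produce the chosen outcomes. There are at most $d+bt$ variables. By Theorem~\ref{thm:kho}, this set of parameters is a union of $2^{O((d+bt)^2)}$ connected sets. Observation~\ref{obs:cuts} now gives $\log K=O((d+bt)^2)$, and so $T=\poly(d,t,1/\alpha)$.
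\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
If the class has finite Littlestone dimension over $\R^r$, then $n(N)=O(1)$ by~\cite{BLM20}. Otherwise, for every $N$ it contains the thresholds on some $N$ points, and $n(N)=\Omega(\log^*N)$ by~\cite{ALMM19}.

For the upper bound we use two basic facts about o-minimal structures~\cite{vdD98}: a definable family has finite VC dimension, and the members of a definable family of subsets of $\R$ are unions of boundedly many intervals. By the first, the block size $b$ in Theorem~\ref{thm:general} is a constant. For a fixed labeling $\tau\in\{0,1\}^b$ and a fixed prefix length, the sets $\{a:\tau\in\sigma_B[p,a]\}$ form a definable family indexed by $(B,p)$. By the second fact and Observation~\ref{obs:cuts}, $K$ is bounded by a constant that does not depend on $X$. Thus $\log^*N\cdot\polylog(\log^*N,1/\delta)$ examples suffice. For $\delta=c/n^3$ this gives $n(N)\le\log^*N\cdot\polylog(\log^*N)$.
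\end{proof}

\section{Private Synthetic Data}\label{sec:release}

In this section we prove Theorem~\ref{thm:release}. For finite sequences or finitely supported distributions $P,Q$ on $\R^r$, write
\[
\|P-Q\|=\max_{\theta\in\R^d}|P(h_\theta)-Q(h_\theta)|.
\]
By Proposition~\ref{prop:tame}(1), the queries have VC dimension $\tO(V)$. By Theorem~\ref{thm:vc}(b), there is an integer $k=\tO(V/\alpha^2)$, which we take to be at least $d$, such that every database $S$ has a sequence $Y$ of $k$ points with $\|S-Y\|\le\alpha/4$. We regard a sequence $Y$ of $k$ points as a parameter vector in $\R^D$, where $D=kr$, and define
\[
\mathcal L(S,Y)=n\,\|S-Y\|\quad(S\in X^n),\qquad\qquad\sigma_B(Y)=\|B-Y\|\quad(B\in X^b).
\]
The function $\mathcal L$ takes finitely many values and changes by at most $1$ between neighbors, so it is a loss.

\begin{lemma}\label{lem:releasecuts}
The signatures $\sigma_B$ have cut number at most $K$, where $\log K=O(DV\log(2kb))$.
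\end{lemma}

\begin{proof}
The values of $\sigma_B$ are multiples of $1/(kb)$ in $[0,1]$. Fix such a value $\tau$ and a prefix $p$. Then $\tau\in\sigma_B[p,a]$ if and only if there exist a vector $Y$ that begins with $(p,a)$ and $\theta_0\in\R^d$ such that for all $\theta\in\R^d$,
\[
|B(h_{\theta_0})-Y(h_{\theta_0})|=\tau\qquad\text{and}\qquad|B(h_\theta)-Y(h_\theta)|\le\tau.
\]
The displayed condition is a boolean function of the signs of at most $2s(k+b)$ polynomials of degree at most $\Delta$. There are at most $D+d\le2D$ existential variables and $d$ universal ones. By Theorem~\ref{thm:qe}, the set of such $a$ is a union of at most $(4s(k+b)\Delta)^{O(Dd)}$ intervals. Sum over the $kb+1$ values of $\tau$ and apply Observation~\ref{obs:cuts}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:release}]
We first treat the case in which $S$ consists of $n$ i.i.d.\ samples from a distribution $\cD$ on $X$, and the goal is $\|\cD-Y\|\le\alpha$.

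Let $\gamma=\alpha/(16D)$, and let $b=\tO(VD^2/\alpha^2)$ be the sample size in Theorem~\ref{thm:vc}(b) for accuracy $\gamma$ and failure probability $1/12$. Run $\Search$ in dimension $D$, with confidence parameter $\beta/3$ and with $m\ge72\ln(3/\beta)$ blocks. By Lemma~\ref{lem:releasecuts} and~\eqref{eq:m}, we have $T=\tO(D^2V)$ and $m=\tO(D\sqrt V\log^*|X|/\eps)$. We can therefore choose
\[
n=\tO\left(\frac{D^3V^{3/2}\log^*|X|}{\alpha^2\eps}\right)=\tO\left(\frac{r^3V^{9/2}\log^*|X|}{\alpha^8\eps}\right)
\]
so that three conditions hold: $n\ge mb$; the last term in Lemma~\ref{lem:utility}, which is $\tO(D^3V^{3/2}/\eps)$, is at most $\alpha n/4$; and $\|S-\cD\|\le\gamma$ except with probability $\beta/3$. The algorithm is private by Lemma~\ref{lem:privacy}.

By Hoeffding's inequality, except with probability $\beta/3$, at least $5m/6$ blocks $B$ satisfy $\|B-\cD\|\le\gamma$. Assume this, and assume that $\|S-\cD\|\le\gamma$. For each such block, the triangle inequality gives $|\mathcal L(S,Y)/n-\sigma_B(Y)|\le2\gamma$ for all $Y$. So the block is $\Lambda$-faithful with $\Lambda=4\gamma n$, and $D\Lambda=\alpha n/4$. The minimum loss is at most $\alpha n/4$ by the choice of $k$. By Lemma~\ref{lem:utility}, except with probability $\beta/3$, the output satisfies $\|S-Y\|\le3\alpha/4$. Hence $\|\cD-Y\|\le\alpha$.

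Now let an arbitrary database of size at least $n_0=9n$ be given, and let $\cD$ be the uniform distribution on its entries. Draw $n$ entries with replacement and apply the algorithm above. Accuracy is what we have just proved, and privacy follows from Lemma~\ref{lem:sub}.
\end{proof}

\begin{remark}
The general question of~\cite{NST26} is not settled by these results, and two quantitative questions about tame classes remain. The first is whether $\tO((d+V)\log^*|X|)$ examples suffice, which would make the private sample complexity of neural networks nearly equal to the non-private one. The second is whether $\log^*|X|$ can be replaced by $\log^*\Ldim(\cH)$ for every tame class, including those whose Littlestone dimension is far smaller than $\log|X|$.
\end{remark}

\end{document}
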